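# Lucky Multisets or Small Commutator Subgroups? A Sharp Limit on Order-Blind State Tracking in Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that ignores input order can still guess a group product. For uniform random inputs from a finite group, Zhang and Li showed that the best such guess succeeds with probability tending to the reciprocal order of the commutator subgroup. We ask whether a small commutator subgroup is the only possible reason for success, on any single multiset in any group. Suppose that, whichever fewer than $k$ inputs are deleted, the rest generate a group whose commutator subgroup has at least $f$ elements. We prove that a random ordering then gives each product with probability at most $1/f+70/\sqrt k$. The full form of the bound is optimal up to two absolute constants, for every $f$ and $k$. Consequently, accuracy $\rho$ forces a commutator subgroup of order at most about $1/\rho$, once $O(\rho^{-2})$ inputs are set aside. It also bounds the total number of possible products by a function of $\rho$ alone. For i.i.d. inputs, the class-size law extends to every discrete input distribution on every group.

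## 1 Introduction

A sequence model that follows a changing state must combine updates that need not commute. Predicting a product of group elements is a standard test of this ability (Liu et al., 2023; Li et al., 2025). Trained models often pass it only in part. To interpret such a model, we need to know how much of a product can be guessed from its factors once their order is forgotten.

Zhang and Li (2026) observe Transformer accuracies that settle at $1/f$, where $f$ is the order of the commutator subgroup. They prove that this is the limiting accuracy of the best order-blind predictor, and Sarkar et al. (2026) obtain the same limit concurrently. Both results average over random inputs from a finite group. Zhang and Li note that their arguments do not cover individual multisets, general restricted alphabets, or infinite groups.

We ask the converse question. Suppose that one percent of the orderings of a list have the same product. Must a commutator subgroup of order about 100 or less be responsible? Or can a carefully chosen list in a complicated group be lucky?

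We show that the subgroup is always there, after a bounded number of inputs are set aside. The bound depends on neither the group nor the length of the list. It follows from a Littlewood–Offord inequality in which the order of multiplication is the only source of randomness.

1. **A sharp bound for each multiset.** We bound order-blind accuracy by a reciprocal class size plus an explicit error, and give matching examples for all parameter values (§3).
2. **Algebraic structure from accuracy alone.** A popular product forces a small commutator subgroup, and limits the number of products over all orderings (§4).
3. **The class-size law for every alphabet.** We determine the i.i.d. limit in all groups, and the slowest possible convergence on a finite alphabet (§5).

## 2 Background and preliminaries

**Products of a multiset.** Let $M=(x_1,\dots,x_t)$ be a list of elements, called *letters*, in a group $G$. Letters may repeat, and $G$ may be infinite. For $S\subseteq[t]=\{1,\dots,t\}$, let $D_S$ be the law of the product of $(x_i)_{i\in S}$ in uniformly random order. In particular, $D_\emptyset$ is the point mass at the identity $e$. We write
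$$
\rho(M)=\max_{g\in G}D_{[t]}(g).
$$

**Order-blind accuracy.** An *order-blind* predictor sees only the multiset of its inputs. If the input law is exchangeable, all orderings of a given multiset are equally likely. The best accuracy given $M$ is then $\rho(M)$. The optimal accuracy studied by Zhang and Li is $C_t=\mathbb E\,\rho(M)$.

**Commutator classes.** We write $[x,y]=xyx^{-1}y^{-1}$, and $H'$ for the commutator subgroup of $H$. If the letters generate $H$, all their orderings have the same image in $H/H'$. Their products therefore lie in one coset of $H'$, and $\rho(M)\ge1/|H'|$. Throughout, $1/\infty=0$.

**Class size after deletion.** No upper bound tending to zero can depend on $|H'|$ alone. For free generators $a,b$, the list $(a,b,e,\dots,e)$ has infinite $H'$ but only two products. For $k\ge1$, we therefore define
$$
f_k=f_k(M)=\min_{I\subseteq[t],\ |I|<k}\bigl|\langle x_i:i\notin I\rangle'\bigr|\in\{1,2,\dots,\infty\}.
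$$
Thus $f_1=|H'|$, and $f_k$ is non-increasing in $k$. If every letter occurs at least $k$ times, then $f_k=f_1$.

## 3 The class-size bound for a single multiset

### 3.1 Class size after deletion controls accuracy

How far can the accuracy on one multiset exceed $1/f_k$?

**Theorem 1 (Order-blind accuracy on every multiset).** *For every group, every list $M$ of its elements, and every integer $k\ge1$,*
$$
\rho(M)\le\frac1{f_k}+\frac{70}{\sqrt k}\exp\!\left(-\frac{k}{288f_k^2}\right).
$$

The proof is in App. A. As a special case, suppose that the group is torsion-free and that $M$ contains $k$ disjoint pairs of noncommuting letters. Then $f_k=\infty$, so $\rho(M)\le70/\sqrt k$, whatever the other letters are.

Only the constants 70 and 288 can be improved.

**Proposition 1 (Matching examples).** *For every $k\ge1$ and $f\in\{2,3,\dots,\infty\}$, there is a list $M$ with $f_1=f_k=f$ and*
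$$
\rho(M)\ge\frac1f+\frac1{4\sqrt k}\exp\!\left(-\frac{7k}{f^2}\right).
$$

When deletion does not shrink the class, the upper bound forces all members of the class to be almost equally likely.

**Corollary 1 (Uniformity within the class).** *Suppose that $f_k=f_1=f<\infty$. Let $U$ be uniform on the commutator coset containing the products of $M$. Then*
$$
\operatorname{TV}(D_{[t]},U)\le\frac{70f}{\sqrt k}\exp\!\left(-\frac{k}{288f^2}\right).
$$

Hence a large constant times $f^2$ copies of each letter suffice for near-uniformity. The counts may be very unequal, and the size of the alphabet does not matter. Proposition 1 and all corollaries are proved in App. B.

### 3.2 Slow spreading implies symmetry

One might try to prove Theorem 1 by swapping neighboring blocks of letters independently. The examples in Proposition 1 show the difficulty. They have $k$ noncommuting pairs, and the two members of a pair usually lie far apart. With $n$ blocks, only about $\min(n,k/n)\le\sqrt k$ swaps have any effect.

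We instead keep each letter with probability $p$, and follow the collision probability $\|D_S\|_2^2$ as $p$ grows. Its rate of decrease measures exactly the difference between inserting a letter at a random position and appending it at one end. If this difference is small, appending $a$ and then $b$ has nearly the same effect as appending $b$ and then $a$. This comparison detects a noncommuting pair at any distance.

Slow decrease thus makes $D_S$ nearly invariant under conjugation by letters and under multiplication by their commutators. We show that a small set violates these symmetries by a total of at least $k/16$. Applying this to the level sets of $D_S$ gives a differential inequality, whose solution is the stated bound.

## 4 From accuracy back to algebra

We can now answer the question in §1.

**Corollary 2 (Accuracy forces a small commutator subgroup).** *Let $\rho=\rho(M)$ and $0<\varepsilon<1$. One can delete at most $4900/(\varepsilon\rho)^2$ letters so that the rest generate a group $H$ with*
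$$
|H'|\le\frac1{(1-\varepsilon)\rho}.
$$

By Proposition 1 with $f=\infty$, order $\rho^{-2}$ deletions can be necessary.

The deleted letters still affect the product. For free generators $a,b$, the list $(a,b,\dots,b)$ has $f_2=1$, yet it has $t$ equally likely products. Could exceptional letters create arbitrarily many rare products while one product stays popular?

**Theorem 2 (A popular product implies few products).** *There is an absolute constant $C$ such that the number $N(M)$ of distinct products of orderings of $M$ satisfies*
$$
\rho(M)^{-1}\le N(M)\le\exp\bigl(C\rho(M)^{-10}\bigr).
$$

The proof is in App. C. Along any sequence of multisets, in any sequence of groups, order-blind accuracy stays bounded away from zero exactly when the number of possible states stays bounded.

## 5 Restricted alphabets and infinite groups

Finally, we return to random inputs. Does the limit depend on the input distribution, or only on the group that it generates?

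**Corollary 3 (The class-size law for i.i.d. inputs).** *Let the inputs be i.i.d. from a distribution with countable support $\Sigma$ in any group, and let $f=|\langle\Sigma\rangle'|$. Then $C_t\to1/f$. If $\Sigma$ is finite and each letter has probability at least $\alpha>0$, then*
$$
0\le C_t-\frac1f\le\frac{100}{\sqrt{\alpha t}}\exp\!\left(-\frac{\alpha t}{576f^2}\right)+|\Sigma|\,e^{-\alpha t/8}.
$$

A finite alphabet therefore allows only two behaviors. Accuracy either converges exponentially to the reciprocal of an integer, or is $O(t^{-1/2})$. The exponent $1/2$ cannot be improved. For uniform inputs from two involutions generating the infinite dihedral group, the running product is a simple random walk on a line. Even a constant guess then has accuracy of order $t^{-1/2}$.

Corollary 3 applies to the restricted alphabets and infinite groups in the experiments of Zhang and Li. For their infinite Heisenberg quotients, the limits are $1/3$, $1/4$ and $1/5$, the levels they measure at late positions. For the integer Heisenberg group, the limit is zero.

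## 6 Related work

**Order-blind state tracking.** The closest work is Zhang and Li (2026). For uniform inputs from a whole finite group, they bound $C_t-1/f$ by $(1-1/f)\sqrt{(t+3)/2^{t+1}}$. They also prove convergence for full-support input laws, with constants depending on the group and the law. Their explicit bound is stronger than ours in its setting. Theorem 1 removes both the finiteness of the group and the averaging over multisets. Our proof starts from their recursion on the last letter, which they use for monotonicity and enumeration. Sarkar et al. (2026) also give ceilings for other mechanisms, including cascades of commutative layers.

**Littlewood–Offord inequalities.** Erdős (1945) proved the $O(n^{-1/2})$ bound for atoms of randomly signed sums. Tiep and Vu (2016) bound the atoms of $g_1^{\pm1}\cdots g_n^{\pm1}$ by $O(1/s+n^{-1/2})$ for complex matrices of order at least $s$. Juškevičius and Šemetulskis (2019) find the optimal inequality in arbitrary groups. Tao (2017) proves inverse theorems for symmetric i.i.d. products, with conclusions similar in form to Corollary 2. In all these results the factors are independent.

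Random orderings also occur in work on Graham's rearrangement problem (Nguyen et al., 2026; Kuang and Wang, 2026). That problem concerns partial products, which vary even in abelian groups. The complete product studied here varies only through noncommutativity.

**Commutativity and group structure.** Neumann (1989) describes finite groups in which many pairs commute. Curzio et al. (1985) describe groups in which every product of some fixed length can be nontrivially reordered. Dénes and Hermann (1982) show that the orderings of all elements of a finite group fill a commutator coset. These theorems concern whole groups, whereas Corollary 2 and Theorem 2 concern one arbitrary list.

**Analytic methods.** Deriving decay from a differential inequality for the squared norm is the method of Nash (1958). Its connection with isoperimetry for Markov chains goes back to Varopoulos (1985). Lemma 4 is an elementary instance of this method. Lemma 5 is an abelian concentration estimate of a standard kind, in the tradition of Halász (1977). We prove both in the forms we need. To our knowledge, the new ingredients are Lemmas 2 and 3, which make the method apply to random orderings.

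## 7 Conclusion

The reciprocal class size limits order-blind prediction on each multiset in every group, with an error of optimal form. Conversely, substantial order-blind accuracy certifies a small commutator subgroup and a bounded set of possible states.

Our constants are not optimized, and the bounds are not numerically useful at the length 100 common in experiments. We also do not know the true growth rate in Theorem 2. The examples in App. B have at least $\rho^{-2}/4$ products, and whether a polynomial upper bound holds remains open.

### Reproducibility statement

The paper uses no experiments or computer calculations. The appendices prove every numbered statement and do not rely on the cited theorems.

## A Proof of the class-size bound

Fix $M$ and $k$. All norms are $\ell^2$ norms for counting measure. For a function $u$ on $G$, define its translates by $(ug)(h)=u(hg^{-1})$ and $(gu)(h)=u(g^{-1}h)$. Both preserve the norm. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

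Under $\mathbb E_p$, the set $S$ contains each index independently with probability $p$. Define the polynomial
$$
\Phi(p)=\mathbb E_p\|D_S\|^2 .
$$

**From collisions to accuracy.** Order the letters by independent uniform times in $[0,1]$, and let $S$ index those with times below $1/2$. Given $S$, the two parts are ordered independently and uniformly. Hence $D_{[t]}=\mathbb E_{1/2}[D_S*D_{[t]\setminus S}]$, where $*$ denotes convolution. Since $(u*v)(g)\le\frac12(\|u\|^2+\|v\|^2)$,
$$
\rho(M)\le\Phi(1/2).\tag{1}
$$

### A.1 Inserting a letter

Define
$$
r_i(S)=\|D_{S+i}-D_{S-i}\,x_i\|,\qquad l_i(S)=\|D_{S+i}-x_iD_{S-i}\|.
$$
Neither quantity depends on whether $i$ belongs to $S$.

**Lemma 1 (Decrease of the collision probability).** *For $0<p<1$,*
$$
-\Phi'(p)=\sum_{i=1}^t\mathbb E_p\,r_i(S)^2=\sum_{i=1}^t\mathbb E_p\,l_i(S)^2 .
$$

*Proof.* For nonempty $S$, conditioning on the last letter shows that $D_S$ is the average of the vectors $D_{S-i}x_i$ over $i\in S$. The variance identity gives
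$$
\sum_{i\in S}r_i(S)^2=\sum_{i\in S}\bigl(\|D_{S-i}\|^2-\|D_{S+i}\|^2\bigr).
$$
This also holds for empty $S$. On each side, the $i$th summand is independent of the event $i\in S$. Taking expectations and dividing by $p$ yields
$$
\sum_{i=1}^t\mathbb E_p\,r_i(S)^2=\sum_{i=1}^t\mathbb E_p\bigl(\|D_{S-i}\|^2-\|D_{S+i}\|^2\bigr).
$$
Differentiating the product measure one coordinate at a time identifies the right side with $-\Phi'(p)$. Conditioning on the first letter gives the identity for $l_i$. ∎

Let $\mathcal P$ be a set of disjoint pairs $i<j$ in $[t]$, chosen without reference to $S$. Put $y_i=x_i$ if $i\notin S$ and $y_i=x_i^{-1}$ if $i\in S$. Write $c_{ij}(S)=[y_i,y_j]$. We measure the asymmetry of $D_S$ by
$$
\mathcal E(S)=\sum_{i=1}^t\|x_iD_S-D_Sx_i\|^2+\sum_{(i,j)\in\mathcal P}\|D_S\,c_{ij}(S)-D_S\|^2 .
$$

**Lemma 2 (Asymmetry forces decrease).** *For $0<p<1$,*
$$
-\Phi'(p)\ge\frac{p(1-p)}3\,\mathbb E_p\,\mathcal E(S).
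$$

*Proof.* We first have
$$
\|x_iD_S-D_Sx_i\|\le r_i(S)+l_i(S).
$$
If $i\notin S$, this follows by comparing both vectors with $D_{S+i}$. If $i\in S$, compare both with $x_iD_{S-i}x_i$. By Lemma 1, the first sum in $\mathcal E$ has expectation at most $-4\Phi'(p)$.

For the second sum, observe that $\|D_{S\triangle\{i\}}-D_Sy_i\|=r_i(S)$, whether or not $i\in S$. Starting from $S$, toggle the membership of $i$, then $j$, then $i$, then $j$. This returns to $S$, and the successive multipliers are $y_i,y_j,y_i^{-1},y_j^{-1}$. The triangle inequality gives
$$
\|D_S\,c_{ij}(S)-D_S\|\le r_i(S+j)+r_i(S-j)+r_j(S+i)+r_j(S-i).
$$
By Cauchy–Schwarz,
$$
\mathbb E_p\bigl(r_i(S+j)+r_i(S-j)\bigr)^2
\le\frac{\mathbb E_p\bigl[p\,r_i(S+j)^2+(1-p)\,r_i(S-j)^2\bigr]}{p(1-p)}
=\frac{\mathbb E_p\,r_i(S)^2}{p(1-p)}.
$$
The same holds with $i$ and $j$ exchanged. Therefore
$$
\mathbb E_p\|D_S\,c_{ij}(S)-D_S\|^2\le\frac{2}{p(1-p)}\,\mathbb E_p\bigl[r_i(S)^2+r_j(S)^2\bigr].
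$$
The pairs are disjoint, so the second sum in $\mathcal E$ has expectation at most $-2\Phi'(p)/(p(1-p))$. Adding the two estimates and using $4\le1/(p(1-p))$ proves the lemma. ∎

### A.2 Small sets are far from symmetric

The next lemma chooses one family of pairs that works for all small sets at once. It balances two effects. A set with a large stabilizer may violate few of the chosen symmetries, but each violation then moves many points.

**Lemma 3 (Boundary of a small set).** *There is a set $\mathcal P$ of disjoint pairs, depending only on $M$ and $k$, with the following property. For every $S\subseteq[t]$ and every nonempty $A\subseteq G$ with $|A|<f_k$ and $|A|\le k/8$,*
$$
\sum_{i=1}^t|x_iA\,\triangle\,Ax_i|+\sum_{(i,j)\in\mathcal P}|A\,c_{ij}(S)\,\triangle\,A|\ge\frac k{16}.\tag{2}
$$

*Proof.* For a set $P$ of disjoint pairs, let $L(P)$ be the smallest subgroup that contains $[x_i,x_j]$ for each $(i,j)\in P$ and is normalized by every letter indexed in $P$. Then $L(\emptyset)=\{e\}$, and $L(P)$ increases with $P$.

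**Enlarging a subgroup by one pair.** Suppose that $|L(P)|<f_k$. Let $I$ be a set of fewer than $k$ indices that includes those of $P$. We claim that adding some pair outside $I$ strictly enlarges $L(P)$.

The group $H=\langle x_i:i\notin I\rangle$ satisfies $|H'|\ge f_k>1$, so at least two indices lie outside $I$. If no pair enlarges $L(P)$, then all letters outside $I$ normalize $L(P)$ and commute with one another modulo $L(P)$. This gives $H'\le L(P)$, a contradiction.

**Choosing the pairs.** Call $P$ a *bundle of level $m$* if it has at most $m$ pairs and
$$
|L(P)|\ge\min(2^m,f_k).
$$
A strict enlargement of a finite subgroup at least doubles its order. Repeated use of the claim therefore builds a bundle of any level from unused indices, provided that fewer than $k$ indices are used in total.

For each $m\ge1$, build $\lfloor k/2^{m+2}\rfloor$ bundles of level $m$, all on disjoint indices. This is possible because the number of indices used is at most
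$$
\sum_{m\ge1}2m\left\lfloor\frac{k}{2^{m+2}}\right\rfloor<\frac k2\sum_{m\ge1}\frac m{2^m}=k.
$$
Let $\mathcal P$ be the union of these bundles.

**Each violation is large.** Fix $S$ and $A$, and let
$$
K=\{g\in G:gA=A=Ag\}.
$$
This is a subgroup with $|K|\le|A|$. We show that every nonzero term of (2) is at least $|K|$. For a term $|Ac\triangle A|$, both sets are unions of cosets $Kg$, so this is immediate.

Now suppose that $X=x_iA$ differs from $Y=Ax_i$. These sets have the same size, so there is some $g\in X\setminus Y$. They satisfy $XK=X$ and $KY=Y$.

Take independent uniform $h,h'\in K$, so that $hgh'$ is uniform on the double coset $KgK$. The event $hgh'\in X$ depends only on $h$, and the event $hgh'\in Y$ depends only on $h'$. The two events are therefore independent.

Let $\alpha$ and $\beta$ be their probabilities, and put $n=|KgK|/|K|$. Both probabilities are multiples of $1/n$, with $\alpha>0$ and $\beta<1$. Exactly one of the events occurs with probability
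$$
\alpha(1-\beta)+(1-\alpha)\beta.
$$
If $\alpha=1$, this equals $1-\beta\ge1/n$. Otherwise it is a convex combination of $\alpha$ and $1-\alpha$, each at least $1/n$. In both cases $|X\triangle Y|\ge|KgK|/n=|K|$.

**There are enough violations.** Choose $m\ge1$ with $2^{m-1}\le|K|<2^m$, and let $P$ be one of the chosen bundles of level $m$. Suppose that all terms of (2) belonging to its indices and pairs vanish.

Its letters then normalize $A$, and hence normalize $K$. Each of its commutators $c_{ij}(S)$ normalizes $A$ and satisfies $Ac_{ij}(S)=A$, so it lies in $K$. Thus $y_i$ and $y_j$ commute modulo $K$, and so do $x_i$ and $x_j$. It follows that $L(P)\le K$. This is impossible, because $|K|<\min(2^m,f_k)$.

Every chosen bundle of level $m$ therefore contributes at least $|K|$ to (2), and different bundles contribute different terms. Since $2^{m+2}\le8|K|\le k$, there are at least $k/2^{m+3}$ such bundles. Their total contribution is at least $2^{m-1}k/2^{m+3}=k/16$. ∎

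### A.3 From sets to distributions

**Lemma 4 (A Nash inequality with a floor).** *Let $\pi_1,\dots,\pi_J$ be permutations of a set $\Omega$, let $F\ge1$ be an integer, and let $\kappa\ge0$. Suppose that $\sum_a|\pi_aA\triangle A|\ge\kappa$ whenever $1\le|A|<F$. For a probability vector $u$ on $\Omega$, put $\delta=\max(\|u\|^2-1/F,\,0)$. Then*
$$
\sum_a\|u\circ\pi_a-u\|^2\ge\kappa\max\left\{\frac{\delta^3}{8},\frac{4\delta}{F^2}\right\}.
$$

*Proof.* We may assume that $\delta>0$. List the positive values of $u$ as $u_1\ge u_2\ge\cdots$, appending zeros if the list is finite. Put $w_j=u_j-u_{j+1}$. When $w_j>0$, let $A_j$ be the set of the $j$ most probable points.

We have $u=\sum_jw_j\mathbf 1_{A_j}$. Since these sets are nested,
$$
|u(\pi_a\omega)-u(\omega)|=\sum_jw_j\,\bigl|\mathbf 1_{A_j}(\pi_a\omega)-\mathbf 1_{A_j}(\omega)\bigr|.
$$
Square, discard the nonnegative cross terms, and sum over $\omega$ and $a$. This gives
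$$
\sum_a\|u\circ\pi_a-u\|^2\ge\kappa Q,\qquad Q=\sum_{j<F}w_j^2 .
$$
It remains to bound $Q$ from below in two ways.

For $n\le F$, Cauchy–Schwarz gives $u_1-u_n\le\sqrt{(n-1)Q}$. Hence
$$
\|u\|^2\le u_1\le\frac1n+\sqrt{(n-1)Q}.
$$
Take $n=\min(F,\lceil2/\delta\rceil)$. Then $1/n\le1/F+\delta/2$ and $n-1\le2/\delta$. It follows that $\delta/2\le\sqrt{2Q/\delta}$, so $Q\ge\delta^3/8$.

For the second bound, let $\bar u\le1/F$ be the mean of $u_1,\dots,u_F$. All later values are at most $\bar u$, so
$$
\|u\|^2\le\bar u+\sum_{j\le F}(u_j-\bar u)^2
\le\frac1F+\frac F4(u_1-u_F)^2
\le\frac1F+\frac{F^2Q}4 .
$$
Thus $Q\ge4\delta/F^2$. ∎

### A.4 Proof of Theorem 1

Set $F=\min(f_k,\lfloor k/8\rfloor+1)$ and $\psi(p)=\Phi(p)-1/F$. We first show that
$$
\psi(1/2)\le\frac{68}{\sqrt k}\exp\!\left(-\frac{k}{288F^2}\right).\tag{3}
$$
By Lemma 1, $\psi$ is non-increasing. We may therefore assume that it is positive on $[0,1/2]$.

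Take $\mathcal P$ from Lemma 3. For each $S$, apply Lemma 4 to $D_S$. The permutations are conjugation by each $x_i$ and right multiplication by each $c_{ij}(S)$ with $(i,j)\in\mathcal P$. By Lemma 3, the hypothesis holds with $\kappa=k/16$.

The resulting lower bound on $\mathcal E(S)$ is a convex function of $\|D_S\|^2$. Jensen's inequality and Lemma 2 give
$$
-\psi'(p)\ge\frac{k\,p(1-p)}{48}\max\left\{\frac{\psi(p)^3}8,\frac{4\psi(p)}{F^2}\right\}.
$$
Change variables to $\theta=\frac k{48}\int_0^pv(1-v)\,dv$. As $p$ runs from $0$ to $1/2$, $\theta$ runs from $0$ to $k/576$.

On the first half of this range, we use $d(\psi^{-2})/d\theta\ge1/4$. At $\theta=k/1152$, this gives $\psi\le\sqrt{4608/k}\le68/\sqrt k$. On the second half, we use $d(\log\psi)/d\theta\le-4/F^2$. This supplies the factor $\exp(-k/(288F^2))$ and proves (3).

If $F=f_k$, the theorem follows from (1) and (3). Otherwise $f_k>F>k/8$. Put $\lambda=\exp(-k/(288f_k^2))$, so that $\lambda\ge e^{-2/9}\ge7/9$. For $k\le100$, the claimed bound exceeds one. For $k>100$, (1) and (3) give
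$$
\rho(M)\le\frac8k+\frac{68\lambda}{\sqrt k}\le\frac{70\lambda}{\sqrt k}.
$$
This completes the proof. ∎

## B Matching examples and consequences

**Proof of Proposition 1.** Use the Heisenberg group of dimension $2k+1$ over $\mathbb Z/f$, or over $\mathbb Z$ when $f=\infty$. It has generators $a_1,b_1,\dots,a_k,b_k$ with $[a_i,b_i]=z$, where $z$ is central of order $f$. All other pairs of generators commute.

For $f\ge3$, let $M$ contain each generator once. Deleting fewer than $k$ letters leaves some pair $a_i,b_i$ intact, so $f_1=f_k=f$. The product is a fixed element times $z^{-X}$, where $X$ counts the indices for which $b_i$ precedes $a_i$. Thus $X\sim\operatorname{Binomial}(k,1/2)$, and
$$
\rho(M)\ge2^{-k}\binom{k}{\lfloor k/2\rfloor}\ge\frac1{2\sqrt k}.
$$
This proves the claim when $f\ge4\sqrt k$.

For finite $f$, put $u_j=\Pr(X\equiv j\bmod f)$ and $\zeta=e^{2\pi i/f}$. Since the $f$th roots of unity sum to zero,
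$$
\cos^k(\pi/f)=|\mathbb E\,\zeta^X|=\Bigl|\sum_{j=0}^{f-1}(\rho(M)-u_j)\zeta^j\Bigr|\le f\rho(M)-1 .
$$
The function $-y^{-2}\log\cos y$ increases on $(0,\pi/2)$. For $f\ge3$, it follows that $-\log\cos(\pi/f)\le9(\log2)/f^2<7/f^2$. Hence $\rho(M)-1/f\ge f^{-1}e^{-7k/f^2}$, which proves the claim when $3\le f\le4\sqrt k$.

For $f=2$, take each $a_i$ twice and each $b_i$ once. Again $f_1=f_k=2$. Each triple independently contributes a factor $z$ with probability $1/3$, namely when $b_i$ lies between the two copies of $a_i$. Therefore $\rho(M)=(1+3^{-k})/2$, which suffices because $\log3<7/4$. ∎

**Proof of Corollary 1.** Both distributions are supported on the same coset of size $f$. Their total variation distance is the sum of the positive parts of $D_{[t]}(g)-1/f$ on that coset. This is at most $f(\rho(M)-1/f)$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Take $k=\lceil4900/(\varepsilon\rho)^2\rceil$. Theorem 1 gives $1/f_k\ge(1-\varepsilon)\rho$. A deletion attaining $f_k$ removes at most $k-1$ letters. ∎

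**Proof of Corollary 3.** The lower bound $C_t\ge1/f$ follows from §2. For the limit, fix a finite integer $F\le f$. The group $\langle\Sigma\rangle'$ is the directed union of the groups $\langle\Sigma_0\rangle'$ over finite $\Sigma_0\subseteq\Sigma$. Some such $\Sigma_0$ therefore has $|\langle\Sigma_0\rangle'|\ge F$.

For fixed $k$, every letter of $\Sigma_0$ occurs at least $k$ times with probability tending to one. On this event $f_k\ge F$, so Theorem 1 gives $\limsup_tC_t\le1/F+70/\sqrt k$. Let $k\to\infty$. Then take $F=f$ if $f$ is finite, and let $F\to\infty$ otherwise.

For finite $\Sigma$, the Chernoff bound shows that some letter occurs fewer than $\alpha t/2$ times with probability at most $|\Sigma|e^{-\alpha t/8}$. Outside this event, $f_k=f$ for $k=\lceil\alpha t/2\rceil$. Theorem 1 and $70\sqrt2<100$ give the stated estimate. ∎

## C Counting the possible products

Corollary 2 controls all but a few letters. We show that each exceptional letter has few conjugates by products of the others. This reduces to a question about sums in an abelian group.

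### C.1 Concentrated sums

**Lemma 5 (Concentration in an abelian group).** *Let $v_1,\dots,v_n$ lie in an abelian group, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $p\in(0,1)$. Suppose that $\Pr(\sum_j\xi_jv_j=0)\ge\gamma>0$. Then some subgroup of order at most $2/\gamma$ contains all but at most $16/(\gamma^2p(1-p))$ of the $v_j$.*

*Proof.* We may assume that the $v_j$ generate the group. Let $F=\lceil2/\gamma\rceil$, and let $b$ be the least number of the $v_j$ lying outside a subgroup of order less than $F$. A set $A$ with $1\le|A|<F$ has a stabilizer of order less than $F$. Consequently,
$$
\sum_j|(A+v_j)\triangle A|\ge2b.
$$

Let $u_\theta$ be the law at time $\theta$ of the walk that starts at zero and jumps by each of $\pm v_j$ at rate $1/2$. Its Fourier transform at a character $\chi$ is $\exp\bigl(-\frac\theta2\sum_j|1-\chi(v_j)|^2\bigr)$.

For $|z|=1$, we have $|1-p+pz|^2=1-p(1-p)|1-z|^2$. Put $T=p(1-p)/2$. Fourier inversion and Plancherel's identity give
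$$
\gamma\le\int\prod_j|1-p+p\chi(v_j)|\,d\chi
\le\int\exp\Bigl(-T\sum_j|1-\chi(v_j)|^2\Bigr)d\chi=\|u_T\|^2,
$$
where $d\chi$ is the Haar probability measure on the dual group.

The non-increasing function $\psi(\theta)=\|u_\theta\|^2-1/F$ is thus at least $\gamma/2$ on $[0,T]$. Plancherel's identity and Lemma 4 yield
$$
-\psi'(\theta)=\sum_j\|u_\theta(\cdot+v_j)-u_\theta\|^2\ge\frac b4\,\psi(\theta)^3 .
$$
Integrating gives $4/\gamma^2\ge\psi(T)^{-2}\ge bT/2$. Hence $b\le16/(\gamma^2p(1-p))$. ∎

### C.2 Proof of Theorem 2

Write $\rho=\rho(M)$. The lower bound holds because the probabilities of the products sum to one.

For the upper bound, apply Corollary 2 with $\varepsilon=1/2$. It gives a set $I$ of $s\le19600/\rho^2$ indices such that $H=\langle x_j:j\notin I\rangle$ satisfies $|H'|\le2/\rho$. If $s=0$, then $N(M)\le2/\rho$. Assume from now on that $s\ge1$.

**Moving one exceptional letter.** Order all letters by independent uniform times $\tau_1,\dots,\tau_t$ in $[0,1]$, and fix $i\in I$. The other times indexed by $I$ divide $[0,1]$ into $s$ intervals. Resample $\tau_i$ uniformly within its interval to obtain $\tau_i'$. Let $q$ and $q'$ be the products before and after this change.

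Given all other times and the interval, $q$ and $q'$ are independent and identically distributed. Applying Jensen's inequality to a most probable product gives
$$
\Pr(q=q')\ge\rho^2.
$$
Let $W$ be the ordered product of the letters with times strictly between $\tau_i$ and $\tau_i'$. None of these letters is indexed by $I$, so $W\in H$. Moreover, $q=q'$ exactly when $W$ lies in the centralizer $Z_i=\{h\in H:hx_i=x_ih\}$.

Put $p=|\tau_i-\tau_i'|$ and $\eta=\rho^2/(8s)$. An interval of length $\ell$ contains $\tau_i$ with probability $\ell$, and given this, $p<\eta$ has probability at most $2\eta/\ell$. Thus $\Pr(p<\eta)\le2\eta s$. Also $\Pr(p>1-\eta)\le2\eta$, because this event requires $\tau_i$ to lie within $\eta$ of an endpoint of $[0,1]$. It follows that
$$
\Pr\bigl(W\in Z_i,\ \eta\le p\le1-\eta\bigr)\ge\rho^2/2.\tag{4}
$$

**Bounding its conjugates.** Let $v_j$ be the image of $x_j$ in the abelian group $H/(Z_iH')$, for $j\notin I$. Given $\tau_i$ and $\tau_i'$, each of these letters enters $W$ independently with probability $p$. By (4), some $p\in[\eta,1-\eta]$ satisfies the hypothesis of Lemma 5 with $\gamma=\rho^2/2$.

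Since $p(1-p)\ge\eta/2$, all but at most $1024s/\rho^6$ of the $v_j$ lie in a subgroup of order at most $4/\rho^2$. The $v_j$ therefore have at most $4\rho^{-2}\,2^{1024s/\rho^6}$ distinct subset sums.

Let $P$ be the product of any subset of the letters outside $I$, in any order. Its image in $H/(Z_iH')$ is one of these sums. The conjugate $Px_iP^{-1}$ is determined by $PZ_i$, and each coset of $Z_iH'$ contains at most $|H'|$ left cosets of $Z_i$. Hence $Px_iP^{-1}$ takes at most
$$
R=8\rho^{-3}\,2^{1024s/\rho^6}
$$
values as $P$ varies.

**Counting all orderings.** The product of any ordering can be written as
$$
h_0x_{i_1}h_1\cdots x_{i_s}h_s=(P_1x_{i_1}P_1^{-1})\cdots(P_sx_{i_s}P_s^{-1})\,P_{s+1},
\qquad P_a=h_0\cdots h_{a-1}.
$$
Here $i_1,\dots,i_s$ is an ordering of $I$, and the $h_a$ are the products of the intervening letters.

There are $s!$ orderings of $I$, and at most $R$ choices for each conjugate. The last factor is a product of all letters outside $I$, so it takes at most $|H'|$ values. Therefore
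$$
N(M)\le s!\,R^s\cdot\frac2\rho.
$$
Since $s\le19600/\rho^2$, the logarithm of the right side is $O(\rho^{-10})$, with an absolute implied constant. ∎
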